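# Learning a Sparse Controller for a Dense System: An Action Space Exploration Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive control of an unknown linear system with $d$ states incurs regret of order $\sqrt{dT}$ over $T$ steps. Known ways of reducing the dependence on $d$ require structure in the dynamics or in the noise. We study the case where both are dense and only the optimal controller is sparse, reading $s$ state coordinates per actuator. For any fixed number of actuators, we prove that the minimax regret is $\min\{T,\sqrt{s(d+T)}\}$ up to logarithmic factors. A polynomial-time method attains this rate by exploring in action space and fitting the controller by regression. It learns after about $\sqrt{sd}$ steps, while its estimate of the system's input response is still mostly noise. In contrast, a method that sees only the costs and the relevant coordinates pays $\min\{T,\sqrt{sdT}\}$, up to a logarithm.

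## 1 Introduction

The linear quadratic regulator (LQR) is the basic model for learning to control a system with continuous states. A learner steers an unknown linear system and is compared with the optimal feedback gain (Abbasi-Yadkori and Szepesvári, 2011). Many systems have a large number $d$ of measured states and a small number $p$ of actuators, and each actuator needs only a few of the measurements.

Model-based methods estimate the dynamics and then solve for a controller. They achieve regret $\tilde O(p\sqrt{dT}+d^2)$, and the leading term is optimal without further structure (Simchowitz and Foster, 2020). Work on high-dimensional systems has placed this structure in the model. Ibrahimi et al. (2012) assume sparse dynamics and obtain regret $\tilde O(d\sqrt T)$. Efroni et al. (2022) assume a zero pattern in the dynamics that makes the optimal gain sparse, and they exploit the pattern during estimation. Perdomo et al. (2021) replace $d$ by spectral properties of the noise, which gives no saving when the noise is isotropic.

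Policy search methods optimize the controller directly, so one might expect them to benefit from a simple controller even when the model is complicated. Their feedback, however, is a cost that adds up noise from all $d$ coordinates, and they can need more samples than model-based methods on LQR (Tu and Recht, 2019). We know of no regret bound for either family that uses sparsity of the gain alone. This leaves a basic question open: *if only the optimal controller is sparse, how does the regret of adaptive control depend on the state dimension?*

Our starting point is the analysis of Vemula, Sun and Bagnell (2019). They observe that a policy affects its environment only through its actions. Exploration can therefore be confined to the $pH$ action coordinates in a horizon of length $H$, and the known Jacobian of the policy carries the result to the parameters. Ghai et al. (2023) use this idea in linear control and obtain $T^{2/3}$ regret for smooth costs. Their bound is free of $d$ for disturbances of bounded norm, whereas isotropic noise has norm $\sqrt d$. Simchowitz et al. (2020) also perturb actions to estimate the input response. They need it to be accurate in norm, which takes order $d$ probes here.

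We use action space exploration at a stage when this estimate is very inaccurate, and combine it with two older ideas. The first is that an inner product of two $d$-dimensional vectors can be estimated from about $\sqrt d$ samples (Kong and Valiant, 2018). Kong et al. (2020) use this to estimate the optimal *value* of a contextual bandit. The second is that real trajectories can compensate for inexact model derivatives (Abbeel et al., 2006).

We begin with one-step systems, for which we prove two lower bounds. With one actuator, learning from costs has regret $\tilde\Omega(\min\{T,\sqrt{sdT}\})$. Learning from full states has regret $\Omega(p\min\{T,\sqrt{s(d+T)}\})$. We then give an algorithm for general multi-step systems with regret $\tilde O(p\sqrt{sT}+p^{3/2}\sqrt{sd}+p^2s)$. It also tolerates gains that are only approximately sparse.

Together these results answer the question for every fixed $p$. Sparsity of the controller replaces the product $dT$ under the square root by $s(d+T)$. The logarithmic dependence on $d$ familiar from sparse regression is unattainable.

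## 2 Problem Setup

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_W^2=v^\top Wv$.

### 2.1 Multi-step Control: LQR with a Sparse Optimal Gain

States $x_t\in\mathbb R^d$, actions $u_t\in\mathbb R^p$ and outputs $z_t$ satisfy
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad z_t=Cx_t+Du_t,\qquad x_1=0,$$
where the $w_t$ are i.i.d. $\mathcal N(0,\Sigma)$. The cost at time $t$ is $\|z_t\|^2$. The learner knows $C$ and $D$ and observes the states. It does not know $A$, $B$ or $\Sigma$.

Let $K_\star$ be the optimal gain and $P\succeq0$ the stabilizing solution of the Riccati equation. With $W=D^\top D+B^\top PB$, they satisfy
$$\|Cx+Du\|^2+\|Ax+Bu\|_P^2-\|x\|_P^2=\|u-K_\star x\|_W^2\quad\text{for all }x,u.\tag{1}$$
Put $F_\star=A+BK_\star$. For $\kappa\ge1$, the system is *$\kappa$-regular* if the following hold:

- $\|B\|,\|C\|,\|D\|,\|K_\star\|\le\kappa$ and $I/\kappa\preceq\Sigma\preceq\kappa I$.
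- $\|A^j\|,\|F_\star^j\|\le\kappa e^{-j/\kappa}$ for all $j\ge0$.
- $\|Cx+Du\|^2\ge\|u\|^2/\kappa$ for all $x,u$.

This includes the usual setting with cost matrices $Q,R\succeq I$ and a known stabilizing gain $K_0$. There one takes $u-K_0x$ as the action, and $K_\star$ becomes the optimal correction to $K_0$.

A gain is *$s$-sparse* if each row has at most $s$ nonzero entries. The locations are unknown, and $A$, $B$ and $\Sigma$ may be dense. We take $p\le s\le d$, increasing $s$ if necessary, and $d,T\ge2$. Our bounds depend on $d$ mainly through
$$r=\|C^\top C\|_F^2,$$
which equals $d$ for the standard cost $\|x\|^2+\|u\|^2$.

Let $z_t^\star$ be the outputs under $u=K_\star x$ from the same initial state. The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(\|z_t\|^2-\|z_t^\star\|^2\big).$$
It is at least the expected regret against $T$ times the optimal average cost.

### 2.2 One-Step Control: Cancelling an Observed Disturbance

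In a *one-step system*, an action affects only the next state. The state is $x_t=(\xi_t,y_t)\in\mathbb R^s\times\mathbb R^r$, the cost is $\|y_t\|^2+\|u_t\|^2$, and
$$y_{t+1}=\Theta\xi_t+\Psi u_t+w_t,\qquad \|\Theta\|\le2,\quad\|\Psi\|\le1.$$
Here $\xi_2,\xi_3,\dots$ and $w_1,w_2,\dots$ are independent standard Gaussian vectors. The optimal action is $K_\star\xi_t$, where
$$K_\star=-(I+\Psi^\top\Psi)^{-1}\Psi^\top\Theta.\tag{2}$$
These systems are $3$-regular, have $d=r+s$, and have $s$-sparse optimal gains. Adding $\|\xi_t\|^2$ to the cost gives the standard cost and changes neither $K_\star$ nor the regret.

## 3 One-Step Control

### 3.1 Learning from Costs

Call a learner *cost-based* if it observes $\xi_t$ and $\|y_t\|^2$ but not $y_t$. Such a learner is told which coordinates matter. Both policy search algorithms of Vemula et al. (2019), run over the $s$ relevant parameters, are cost-based.

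**Theorem 1.** *There is an absolute constant $c>0$ with the following property. If $p=1$, $r\ge2s+8$ and $T\ge2000$, then every cost-based learner has, on some one-step system,*
$$\mathrm{Reg}\ge c\min\Big\{T,\sqrt{srT/\log(sT)}\Big\}.$$

Having few parameters therefore does not remove the product $rT$. The cause is the variance of the scalar cost, which is of order $r$.

### 3.2 Learning from States

An informal calculation shows why the full state helps. Let $p=s=1$. The optimal gain is the root of $K+\langle\Psi,\Theta+\Psi K\rangle=0$. Estimating $\Psi$ takes action perturbations, and $N$ of them cost about $N$. The vector $\Theta+\Psi K$ can be estimated from $n$ ordinary steps under the current gain.

These two estimates have squared errors of about $r/N$ and $r/n$, which may be huge. The errors are independent, so the inner product has variance only of order
$$\frac1N+\frac1n+\frac r{Nn}.$$
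Taking $n\approx T$ suggests regret $N+(T+r)/N$, which is $\sqrt{r+T}$ at the best $N$. The next theorem shows that no learner improves on this.

**Theorem 2.** *There are absolute constants $c,c_*>0$ with the following property. If $p\le s$, $r\ge c_*s$ and $T\ge2000$, then every learner has, on some one-step system,*
$$\mathrm{Reg}\ge c\,p\min\Big\{T,\sqrt{s(r+T)}\Big\}.$$

The bound holds even though the support of $K_\star$ is known. For $s$ proportional to $d$ and $T\ge d$, it recovers the order $p\sqrt{dT}$ of the unstructured problem.

## 4 Multi-step Control

### 4.1 Exploration in Action Space

Fix a horizon $H$. Without noise, an initial state $x$ and actions $\mathbf u\in\mathbb R^{pH}$ produce the stacked outputs $Ox+G\mathbf u$. The matrix $O$ stacks $C,CA,\dots,CA^{H-1}$. The matrix $G$ is block lower triangular and Toeplitz, with first block column $D,CB,\dots,CA^{H-2}B$.

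Thus $G$ is the derivative of the outputs with respect to the actions. It is the only object that we estimate by perturbation. The derivatives of the cost and of the policy are known, and we use them exactly.

A *rollout* with gain $K$ and offsets $\mathbf a=(a_0,\dots,a_{H-1})$ lasts $2H$ steps. It first applies the gain $K$ for $H$ steps and records the state $x$ reached. It then applies $K$ for $H$ more steps, adding $a_j$ to the $j$th action, and records the stacked outputs $\mathbf z$ of those steps. Rollouts follow one another on a single trajectory, without resets.

> **Algorithm 1: Finite Differences in Action Space**
>
> For $i=1,\dots,pH$:
> 1. Run $N/p$ rollouts with gain $0$ and offsets $\sqrt p\,e_i$.
> 2. Set column $i$ of $\hat G$ to the average of $\mathbf z/\sqrt p$.

### 4.2 Regression in Parameter Space

Up to a factor of two, the recorded cost $\|\mathbf z\|^2$ has gradient $G^\top\mathbf z$ and Hessian $S=G^\top G$ with respect to the actions. One Newton step gives the action sequence that would have been best in hindsight. By certainty equivalence (Simon, 1956), its first action has conditional mean close to $K_\star x$.

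We use an estimate of that action as a regression label. Fitting a policy to improved actions is also the principle of guided policy search (Levine and Koltun, 2013). Below, $\Pi$ extracts the first $p$ coordinates of a vector in $\mathbb R^{pH}$.

> **Algorithm 2: Sparse Policy Search in Action Space**
>
> Set $K_1=0$. For epochs $k=1,2,\dots$, until time $T$:
> 1. Call Algorithm 1 three times to obtain $\hat G_1,\hat G_2,\hat G_3$.
> 2. Set $\hat S=\hat G_1^\top\hat G_2$ and $L=\Pi\hat S^{-1}$, or $L=0$ if $\hat S$ is singular.
> 3. Run $n_k=2^{k-1}N$ rollouts with gain $K_k$ and zero offsets, recording $(x^{(i)},\mathbf z^{(i)})$.
> 4. Form the labels $v^{(i)}=K_kx^{(i)}-L\hat G_3^\top\mathbf z^{(i)}$.
> 5. Let $K_{k+1}$ minimize $\frac1{2n_k}\sum_i\|v^{(i)}-Kx^{(i)}\|^2+\lambda_k\sum_{a,b}|K_{ab}|$.
>
> *Safeguard:* if an action would have norm above $(dT)^2$, play $0$ from then on.

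Each epoch inverts one $pH\times pH$ matrix and solves $p$ Lasso problems, so the method runs in polynomial time. It never estimates $A$.

**Assumptions and Analysis.** The algorithm knows $T$, $s$ and $\kappa$. Put $\ell=\log(dT)$ and
$$H=\lceil\gamma_H\ell\rceil,\qquad N=\gamma_N\ell^3\big(\sqrt{sT}+\sqrt{psr}+ps\big),\qquad\lambda_k=\gamma_\lambda\ell^{3/2}\sqrt{\frac{1+r/n_k}{N}},$$
with $N$ rounded up to a multiple of $p$. The constants $\gamma_H,\gamma_\lambda,\gamma_N$ are chosen large enough, in this order, as functions of $\kappa$.

**Theorem 3.** *There are $c_\kappa,\zeta_\kappa>0$, depending only on $\kappa$, with the following property. Suppose that the system is $\kappa$-regular and that $\|K_\star-K_\circ\|_F\le\zeta\le\zeta_\kappa$ for some $s$-sparse $K_\circ$. Then Algorithm 2 satisfies*
$$\mathrm{Reg}\le c_\kappa\,p\big(\sqrt{sT}+\sqrt{psr}+ps\big)\log^6(dT)+c_\kappa\zeta^2T.$$

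The proof does not need $\hat G$ to be close to $G$. The product $\hat G_1^\top\hat G_2$ is accurate because its factors are nearly independent. The remaining error in $\hat S$ multiplies $K_k-K_\star$, so its effect contracts from epoch to epoch. The error in $\hat G_3$ makes the labels noisy, but this noise is almost uncorrelated with each individual state coordinate, which is what the Lasso requires.

**Corollary 4.** *Fix $p$ and $\kappa\ge3$, and use the standard cost. Let $d\ge(c_*+1)p$, $p\le s\le d$ and $T\ge2000$. Over $\kappa$-regular systems with an $s$-sparse optimal gain, the minimax regret is*
$$\min\big\{T,\sqrt{s(d+T)}\big\}$$
*up to a factor $O(\log^6(dT))$.*

The upper bound follows from Theorem 3 and the fact that playing $0$ has regret $O(pT)$, by Lemma 6. For the lower bound, apply Theorem 2 with sparsity $s'=\min\{s,\lfloor d/(c_*+1)\rfloor\}$ and $r=d-s'$.

For example, take $p$ and $s$ constant and $T=d$. The regret is then $\tilde O(\sqrt T)$, while the unstructured bound is vacuous. If the cost involves only a few directions, so that $r=O(1)$, Theorem 3 depends on $d$ only logarithmically.

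When $p$ grows, in the range of Theorem 2, our bounds match up to logarithms for $T\ge pr+p^2s$. For smaller $T$ they may differ by a further factor of at most $\sqrt p$, because $\min\{T,ps\}\le\sqrt{psT}$.

## 5 Conclusion

A sparse controller for a dense system can be learned long before the system's response is known accurately. With a fixed number of actuators, about $\sqrt{sd}$ steps are necessary and sufficient for the average regret to become small. Action space exploration attains this rate, provided that it measures the whole output vector.

We have not closed the $\sqrt p$ gap for small $T$ or optimized the logarithms. The upper bound also uses well-conditioned Gaussian noise and a known sparsity level.

## Appendix A. Proof of Theorem 1

Both lower bounds turn a learner into an estimator and apply Assouad's lemma, as in Simchowitz and Foster (2020). The use of a small input matrix follows Cassel et al. (2020).

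Fix $\delta>0$ and put $g=ps\delta^2$. A one-step system is *aligned* with $V\in\{\pm1\}^{p\times s}$ if $\|K_\star+\delta V\|_F\le\sqrt g/10$.

**Lemma 5.** *Let $T\ge2000$. Every learner yields a decoder that uses the same observations and spends energy $\sum_t\|u_t\|^2\le300Tg$. On any system aligned with $V$ where the learner has $\mathrm{Reg}\le Tg/1000$, the decoder misidentifies an expected fraction at most $0.04$ of the entries of $V$.*

*Proof.* Completing the square in each action gives
$$\mathrm{Reg}=\sum_{t<T}\mathbb E\|u_t-K_\star\xi_t\|_{I+\Psi^\top\Psi}^2+\mathbb E\|u_T\|^2-\|K_\star\|_F^2.$$
Since $\|K_\star\|_F^2\le1.21g$ and $T\ge2000$,
$$\sum_{t<T}\mathbb E\|u_t-K_\star\xi_t\|^2\le(T-2)g/500.\tag{3}$$

For $2\le t<T$, write $u_t=\pi_t(h_t,\xi_t)$, where $h_t$ contains the random seed and all observations so far other than $\xi_t$. Define
$$\hat K_t=\mathbb E_{\xi\sim\mathcal N(0,I)}\big[\pi_t(h_t,\xi)\xi^\top\big],$$
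or $0$ if the integral does not exist. The vector $\xi_t$ is independent of $h_t$, so Bessel's inequality gives $\mathbb E\|\hat K_t-K_\star\|_F^2\le\mathbb E\|u_t-K_\star\xi_t\|^2$.

Let $\hat K$ be the average of the $\hat K_t$. By (3) and alignment,
$$\mathbb E\|\hat K+\delta V\|_F^2\le2g/500+2g/100=0.024g.$$
Each wrong entry of $-\mathrm{sign}(\hat K)$ contributes at least $\delta^2$ to this squared norm. The expected fraction of wrong entries is therefore at most $0.024$.

The decoder runs the learner and returns $-\mathrm{sign}(\hat K)$. If an action would exceed the energy budget, it stops and returns all ones instead. By (3), $\mathbb E\sum_{t<T}\|u_t\|^2\le3Tg$, so it stops with probability at most $0.01$. ∎

We use Assouad's lemma in the following form. Let $V$ be uniform, and consider the total variation distance between the laws of the data before and after flipping one entry of $V$. If its average over $V$ and over entries is at most $1/4$, then every decoder has expected error fraction at least $3/8$.

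**Proof of Theorem 1.** Let $\Theta$ consist of the first $s$ columns of $I_r$, and set
$$\Psi=\delta\Theta V^\top,\qquad\ell_0=4\log(200sT),\qquad\delta^2=\frac1{200}\min\Big\{\frac1s,\sqrt{\frac r{sT\ell_0}}\Big\}.$$
Then $K_\star=-\delta V/(1+s\delta^2)$, so the system is aligned with $V$. With $\omega_t=\xi_t+\Theta^\top w_t$,
$$\|y_{t+1}\|^2=\|\omega_t+\delta V^\top u_t\|^2+\chi_t,$$
where the $\chi_t$ are independent $\chi^2_{r-s}$ variables.

Condition on the seed and on all $\xi_t$ and $\omega_t$, whose joint law does not depend on $V$. With probability at least $0.99$, we have $\omega_{t,j}^2\le\ell_0$ for all $t<T$ and $j\le s$. Flipping $V_j$ shifts the next observation by $4\delta|u_t\omega_{t,j}|$ in absolute value.

The $\chi^2_k$ density $f$ has location Fisher information $\mathcal I=1/(2(k-4))$, which is at most $1/r$ for $k=r-s$. For a shift $h$, Cauchy–Schwarz gives $\int(\sqrt f-\sqrt{f(\cdot-h)})^2\le h^2\mathcal I/4$. Hence the affinity $\int\sqrt{f\,f(\cdot-h)}$ is at least $1-h^2/(8r)$.

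Along every history of the decoder, these deficits sum to at most
$$\frac{16\delta^2\ell_0\cdot300Tg}{8r}=\frac{600\,sT\ell_0\delta^4}{r}\le0.015.$$
Backward induction, using $(1-a)(1-b)\ge1-a-b$, shows that the affinity of the two full laws is at least $0.985$. After removing the conditioning, their total variation distance is at most $\sqrt{0.03}+0.01<1/4$.

Assouad's lemma and Lemma 5 now force $\mathrm{Reg}>Tg/1000$ for some $V$. Substituting $g=s\delta^2$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

We hide $V$ in the inner products $\Psi^\top\Theta$. In $T$ steps, the learner can see only part of $\Theta$. We add a random term to $\Psi$ that exactly masks the contribution of the unseen part.

**Construction.** Let $V$ be uniform on $\{\pm1\}^{p\times s}$ and let $\Xi=[\xi_1,\dots,\xi_{T-1}]$. By standard bounds on random matrix norms, there is an absolute $c_1\ge1$ such that each of the events
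$$\|V\|^2\le c_1s,\qquad\|\Xi\|^2\le M:=c_1(T+s)$$
has probability at least $0.99$. Call $V$ or $\Xi$ *good* when the corresponding event holds. Set
$$\alpha=\frac{2M}{2M+r},\qquad\delta^2=\frac1{400c_1}\min\Big\{\frac1s,\frac1{\sqrt{\alpha sT}}\Big\},\qquad\sigma^2=c_1s\delta^2,\qquad\Gamma=\delta V.$$

Let $\Theta$ have i.i.d. $\mathcal N(0,1/r)$ entries. For good $V$, put
$$\Psi=\Theta\Gamma^\top+\Psi_0,$$
where $\Psi_0$ is independent of $\Theta$ and has i.i.d. rows $\mathcal N\big(0,(\sigma^2I-(1-\alpha)\Gamma\Gamma^\top)/r\big)$. This covariance is positive semidefinite because $\|\Gamma\|\le\sigma$.

**Alignment.** Fix a good $V$. Since $\mathbb E(\Theta^\top\Theta-I)^2=\frac{s+1}rI$,
$$\mathbb E\|\Psi^\top\Theta-\Gamma\|_F^2\le g\,(s+1+c_1s)/r.$$
For large enough $c_*$, each of the following therefore holds with probability at least $0.99$:
$$\|\Theta\|\le2,\qquad\|\Psi_0\|\le2\sigma,\qquad\|\Psi^\top\Theta-\Gamma\|_F\le\sqrt g/20.$$
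On these events $\|\Psi\|^2\le16\sigma^2\le0.04$. By (2),
$$\|K_\star+\Psi^\top\Theta\|_F\le0.04\|\Psi^\top\Theta\|_F\le\sqrt g/20.$$
So with probability at least $0.96$, $V$ is good and $(\Theta,\Psi)$ is a one-step system aligned with $V$.

**An equivalent experiment.** Let $Z,Z',Z''$ be independent standard Gaussian matrices, and put
$$Y=\Theta+Z/\sqrt{2M},\qquad\Theta_1=\alpha Y,\qquad\Psi_1=(\Theta-\Theta_1)\Gamma^\top+\Psi_0.$$
Here $\Theta_1=\mathbb E[\Theta\mid Y]$ has i.i.d. $\mathcal N(0,\alpha/r)$ entries. The residual $\Theta-\Theta_1$ is independent of $Y$ and has i.i.d. $\mathcal N(0,(1-\alpha)/r)$ entries. Consequently, for every good $V$, the matrix $\Psi_1$ is independent of $Y$ and has i.i.d. $\mathcal N(0,\sigma^2/r)$ entries. The law of $(Y,\Psi_1)$ thus does not depend on $V$.

For good $\Xi$, let $J=(I/2-\Xi^\top\Xi/(2M))^{1/2}$ and realize the noise as
$$[w_1,\dots,w_{T-1}]=Z\Xi/\sqrt{2M}+Z'J+Z''/\sqrt2.$$
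Given $(V,\Theta,\Psi,\Xi)$, this matrix is standard Gaussian, as required. The dynamics become
$$y_{t+1}=Y\xi_t+Z'Je_t+\Psi_1u_t+\Theta_1\Gamma^\top u_t+Z''e_t/\sqrt2.\tag{4}$$

Define an auxiliary experiment by (4) for *every* $V$. In it, $(Y,\Psi_1,\Xi,Z',Z'')$ is drawn independently of $V$, and $J=0$ when $\Xi$ is not good. For good $V$, the observations in the two experiments can be coupled to agree whenever $\Xi$ is good.

**Information bound.** Run the decoder of Lemma 5 in the auxiliary experiment, and reveal $(Y,\Psi_1,\Xi,Z')$ and the seed. Flipping $V_{ij}$ shifts the mean in (4) by $\pm2\delta u_{t,i}\Theta_1e_j$, and the remaining noise has covariance $I/2$. By the chain rule, the KL divergence is
$$4\delta^2\,\mathbb E_V\Big[\|\Theta_1e_j\|^2\sum_tu_{t,i}^2\Big].$$
The energy is at most $300Tg$, and $\mathbb E\|\Theta_1\|_F^2=\alpha s$. The average divergence over $(i,j)$ is therefore at most $1200\,\alpha sT\delta^4\le1/8$. By Pinsker's inequality and Assouad's lemma, the expected error fraction is at least $3/8$.

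Suppose that $\mathrm{Reg}\le Tg/1000$ on every one-step system. Then the same error fraction is at most $0.04+0.01+0.04$, where the terms account for failure of the alignment event, a bad $\Xi$, and Lemma 5. This is a contradiction. Some system therefore has
$$\mathrm{Reg}>\frac{Tg}{1000}=\frac{p}{4\cdot10^5c_1}\min\big\{T,\sqrt{sT/\alpha}\big\}.$$
If $T<s$, the minimum equals $T$. If $T\ge s$, then $T/\alpha\ge T+r/(4c_1)$. Both cases give the theorem. ∎

## Appendix C. Proof of Theorem 3

The symbol $\lesssim$ hides factors that depend only on $\kappa$ and $\gamma_H$. They do not depend on $\gamma_\lambda$ or $\gamma_N$ until the final summation. "With high probability" means with probability at least $1-(dT)^{-20}$.

We use four Gaussian facts, each valid with high probability. The first three are standard (Vershynin, 2018).

- **(G1)** If $M$ is fixed and $Z$ is standard Gaussian with $q$ columns, then $\|MZ\|\lesssim\|M\|_F+\|M\|\sqrt{q+\ell}$.
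- **(G2)** A centered Gaussian vector $\theta$ satisfies $\|\theta\|^2\lesssim\ell\,\mathbb E\|\theta\|^2$.
- **(G3)** For $n\ge\ell$ i.i.d. copies of a centered Gaussian pair $(a,b)$, the empirical mean of $ab$ is within $O(\sqrt{\mathbb Ea^2\,\mathbb Eb^2\,\ell/n})$ of $\mathbb E[ab]$.
- **(G4)** (Raskutti et al., 2010, Theorem 1.) Let $X\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,\Sigma')$ rows, with $n/\ell$ above an absolute constant. Then, for all $h$,
$$\frac{\|Xh\|}{\sqrt n}\ge\frac14\|h\|_{\Sigma'}-9\sqrt{\max_j\Sigma'_{jj}\,\frac{\log d}n}\;\|h\|_1.$$

The first lemma reduces regret to errors in the actions.

**Lemma 6.** *Every learner satisfies $\mathrm{Reg}\lesssim p+\sum_{t\le T}\mathbb E\|u_t-K_\star x_t\|^2$.*

*Proof.* Iterating (1) with $u=K_\star x$ gives $\|P\|\lesssim1$, and hence $\|W\|\lesssim1$. Put $\varepsilon_t=u_t-K_\star x_t$, and drive both trajectories with the same noise. Summing (1) along each gives
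$$\mathrm{Reg}=\sum_t\mathbb E\|\varepsilon_t\|_W^2+\mathbb E\big[\|x^\star_{T+1}\|_P^2-\|x_{T+1}\|_P^2\big].$$
We have $x_{T+1}=x^\star_{T+1}+\sum_{j<T}F_\star^jB\varepsilon_{T-j}$. The bracket is therefore at most
$$\sum_{j<T}\Big(\|(F_\star^jB)^\top Px_{T+1}^\star\|^2+\|\varepsilon_{T-j}\|^2\Big).$$
The vector $x^\star_{T+1}$ is centered and its covariance has norm $\lesssim1$. So the first term in the sum has expectation $\lesssim pe^{-2j/\kappa}$. ∎

For a gain $K$, put $F=A+BK$. Call $K$ *safe* if $\|K\|\le2\kappa$ and $\|F^j\|\le\kappa e^{-j/(2\kappa)}$ for all $j$. The zero gain is safe.

Let $U_K$ stack $K,KF,\dots,KF^{H-1}$, and let $Z_K=O+GU_K$. Write $U_\star$ and $Z_\star$ when $K=K_\star$. For a rollout that starts at state $0$ with gain $K$ and zero offsets, let $\Sigma_K$ and $\Omega_K$ be the covariances of $x$ and $\mathbf z$. In such a rollout $\mathbf z=Z_Kx+\nu$, where $\nu$ is independent of $x$ and has covariance at most $\Omega_K$.

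**Lemma 7.** *Let $c_0=(e^{-1/(2\kappa)}-e^{-1/\kappa})/\kappa^2$. Every $K$ with $\|K-K_\star\|\le c_0$ is safe. Every safe $K$ satisfies $\Sigma_K\succeq I/\kappa$ and*
$$\|\Sigma_K\|,\|Z_K\|,\|\Omega_K\|\lesssim1,\qquad\|\Omega_K\|_F^2\lesssim H(r+p),\qquad\|U_K-U_\star\|_F\lesssim\|K-K_\star\|_F.$$

*Proof.* The norm $|x|=\sup_je^{j/\kappa}\|F_\star^jx\|$ lies between $\|x\|$ and $\kappa\|x\|$. If $\|K-K_\star\|\le c_0$, then $|Fx|\le(e^{-1/\kappa}+\kappa^2c_0)|x|=e^{-1/(2\kappa)}|x|$. This proves safety.

Now let $K$ be safe. The bounds on $\Sigma_K=\sum_{j<H}F^j\Sigma(F^j)^\top$ and on $Z_K$, whose blocks are $(C+DK)F^j$, follow directly. The stacked states are the image of the noise under a matrix of norm at most $\sum_j\|F^j\|\lesssim1$. Hence $\Omega_K$ is dominated by a constant multiple of $I_H\otimes(C+DK)(C+DK)^\top$. The second factor differs from $CC^\top$ by a matrix of bounded norm and rank at most $2p$. This gives both bounds on $\Omega_K$.

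The last bound follows by summing over $j$ the Frobenius norms in
$$KF^j-K_\star F_\star^j=(K-K_\star)F^j+K_\star\sum_{i<j}F_\star^{j-1-i}B(K-K_\star)F^i.\qquad∎$$

The next lemma justifies the Newton step in action space.

**Lemma 8.** *We have $\|G\|\lesssim1$, $S\succeq I/\kappa$ and $\|G^\top Z_\star\|\lesssim e^{-H/\kappa}$. For invertible $\hat S$ and $L=\Pi\hat S^{-1}$,*
$$K-LG^\top Z_K-K_\star=L(\hat S-S)(U_K-U_\star)-LG^\top Z_\star.\tag{5}$$

*Proof.* The bound on $G$ follows from the decay of $A^j$. The last regularity condition gives $\|G\mathbf u\|^2\ge\|\mathbf u\|^2/\kappa$.

A noiseless trajectory from $x$ ends at $A^Hx+\Lambda\mathbf u$, where $\Lambda=[A^{H-1}B,\dots,B]$ and $\|\Lambda\|\lesssim1$. Summing (1) shows that
$$\|Ox+G\mathbf u\|^2+\|A^Hx+\Lambda\mathbf u\|_P^2$$
is minimized at $\mathbf u=U_\star x$. Its gradient vanishes there, so $G^\top Z_\star=-\Lambda^\top PF_\star^H$.

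Finally, (5) follows from $G^\top Z_K=S(U_K-U_\star)+G^\top Z_\star$ and $K-K_\star=\Pi(U_K-U_\star)=L\hat S(U_K-U_\star)$. ∎

We also need a version of the usual Lasso argument (Bickel et al., 2009) that allows a small dense error in the target.

**Lemma 9.** *Let $v=X\beta+f+\eta\in\mathbb R^n$, where $\beta$ has at most $s$ nonzero entries, $\|f\|\le b\sqrt n$ and $\|X^\top\eta\|_\infty\le n\lambda/2$. Suppose that $\|Xh\|/\sqrt n\ge\mu\|h\|-\tau\|h\|_1$ for all $h$, with $\tau b\le\lambda$ and $16\tau\sqrt s\le\mu$. Then every minimizer $\hat\beta$ of $\frac1{2n}\|v-X\beta'\|^2+\lambda\|\beta'\|_1$ satisfies*
$$\|\hat\beta-\beta\|\le8b/\mu+16\lambda\sqrt s/\mu^2.$$

*Proof.* Put $h=\hat\beta-\beta$ and compare the objective at $\hat\beta$ and $\beta$. Use $\langle f,Xh\rangle/n\le b^2+\|Xh\|^2/(4n)$ and $\|\beta\|_1-\|\hat\beta\|_1\le2\sqrt s\|h\|-\|h\|_1$. This gives
$$\frac{\|Xh\|^2}{4n}+\frac\lambda2\|h\|_1\le m:=b^2+2\lambda\sqrt s\|h\|.$$
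Hence $\mu\|h\|\le2\sqrt m+2\tau m/\lambda$. The two terms satisfy
$$2\sqrt m\le2b+\frac\mu4\|h\|+\frac{8\lambda\sqrt s}\mu,\qquad\frac{2\tau m}\lambda\le2b+\frac\mu4\|h\|.$$
Rearranging proves the claim. ∎

We first analyze a *reset run*, in which each rollout starts at state $0$ and there is no safeguard. The resets are removed afterwards.

**Lemma 10.** *Suppose $N\le T$. In the reset run, condition on the history before epoch $k$, and suppose that $K_k$ is safe. With probability at least $1-(dT)^{-12}$,*
$$\|K_{k+1}-K_\star\|_F\le\frac{c_0}{4\kappa\sqrt p}\|K_k-K_\star\|_F+c_2\big(\zeta+\sqrt{ps}\,\lambda_k\big),$$
*where $c_2\lesssim1$.*

*Proof.* Drop the index $k$ from $K_k$, $n_k$ and $\lambda_k$. The errors $\Delta_i=\hat G_i-G$ have the form $\Omega_0^{1/2}Y_i/\sqrt N$. The $Y_i$ are independent standard Gaussian matrices with $pH$ columns, and they are independent of the rollouts in step 3.

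*The Hessian.* By (G1) and Lemma 7,
$$\|G^\top\Delta_i\|\lesssim\sqrt{pH/N},\qquad\|\Omega_0Y_1\|\lesssim\sqrt{H(r+p)}.$$
Applying (G1) conditionally on $Y_1$ gives $\|Y_1^\top\Omega_0Y_2\|\lesssim\sqrt{pH}\,\|\Omega_0Y_1\|$. By the choice of $N$ and because $s\ge p$,
$$\|\hat S-S\|\lesssim\sqrt{\frac{pH}N}+\frac{H\sqrt{p(r+p)}}N\lesssim\frac1{\sqrt{\gamma_Np}}.\tag{6}$$
For large $\gamma_N$, this implies that $\hat S$ is invertible and $\|L\|\le2\kappa$. Condition on such an $\hat S$.

*The labels.* Each label can be written as $v=K_\circ x+\Phi x+\eta$, where
$$\Phi=K-LG^\top Z_K-K_\circ,\qquad\eta=-L\Delta_3^\top\mathbf z-LG^\top\nu.$$
We have $e^{-H/\kappa}\le T^{-1/2}\le\lambda$. By (5), (6) and Lemma 7,
$$\|\Phi\|_F\lesssim\frac{\|K-K_\star\|_F}{\sqrt{\gamma_Np}}+\zeta+\sqrt p\,e^{-H/\kappa}.\tag{7}$$
In particular $\|\Phi\|_F\lesssim1$, since we may take $\zeta_\kappa\le1$.

*The label noise.* Fix a row $L_a$ of $L$, and put $\theta=\Delta_3L_a^\top\sim\mathcal N(0,\|L_a\|^2\Omega_0/N)$. By (G2), for all $j\le d$,
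$$|\theta^\top Z_K\Sigma_Ke_j|\lesssim\sqrt{\ell/N},\qquad\theta^\top\Omega_K\theta\lesssim\frac{\ell\,\|\Omega_0\|_F\|\Omega_K\|_F}N\lesssim\frac{\ell^2(r+p)}N.$$
Given $\theta$, the pairs $(\eta_a,x)$ are i.i.d. centered Gaussian across rollouts, with
$$\mathbb E[\eta_ax_j]=-\theta^\top Z_K\Sigma_Ke_j,\qquad\mathbb E\eta_a^2\lesssim1+\ell^2r/N.$$
Since $n\ge N$, (G3) gives
$$\max_j\Big|\frac1n\sum_i\eta_a^{(i)}x_j^{(i)}\Big|\lesssim\sqrt{\frac\ell N}+\sqrt{\frac\ell n+\frac{\ell^3r}{Nn}}\lesssim\frac\lambda{\gamma_\lambda}.$$
For large $\gamma_\lambda$, the left side is at most $\lambda/2$.

*The regression.* Step 5 separates over rows, so we apply Lemma 9 to row $a$. By (G3) we may take $b\lesssim\|\Phi_a\|\lesssim1$. By (G4) we may take $\mu=1/(4\sqrt\kappa)$ and $\tau\lesssim\sqrt{\ell/n}$. The conditions $\tau b\le\lambda$ and $16\tau\sqrt s\le\mu$ hold for large $\gamma_\lambda$ and $\gamma_N$, respectively.

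Summing squared errors over rows gives $\|K_{k+1}-K_\circ\|_F\lesssim\|\Phi\|_F+\sqrt{ps}\,\lambda$. Combine this with (7) and take $\gamma_N$ large. A union bound over the $O(pd)$ events used gives the stated probability. ∎

**Proof of Theorem 3.** The probes in one epoch take $6NH^2$ steps. If $T\le6NH^2$, the algorithm only probes, and Lemma 6 gives $\mathrm{Reg}\lesssim pT\lesssim pNH^2$, which suffices. Assume from now on that $T>6NH^2$.

*Error radii.* Define
$$\rho_1=\kappa\sqrt p,\qquad\rho_{k+1}=\frac{c_0}{4\kappa\sqrt p}\rho_k+c_2\big(\zeta+\sqrt{ps}\,\lambda_k\big).$$
We have $ps\lambda_k^2\le2\gamma_\lambda^2/\gamma_N$. Choose $\gamma_N$ large and $\zeta_\kappa$ small, so that the second term is at most $c_0/2$. Then $\rho_k\le c_0$ for all $k\ge2$.

Call a run *nominal* at the start of a rollout if two conditions hold. All earlier rollouts ended in states of norm at most $dT$, and all gains computed so far satisfy $\|K_k-K_\star\|_F\le\rho_k$. These gains are safe, by Lemma 7 and because $K_1=0$.

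In the reset run, a rollout with a safe gain ends in a state of norm $\lesssim\sqrt{d\ell}$ with high probability. This is below $dT$, because $T\ge\gamma_N\ell^3$. Together with Lemma 10, the reset run stays nominal with probability at least $1-(dT)^{-10}$.

*Removing the resets.* Consider the actual run without the safeguard, and let its last rollout finish. From a nominal start at state $x^\circ$, the recorded state has law $\mathcal N(F^Hx^\circ,\Sigma_K)$. Its total variation distance from $\mathcal N(0,\Sigma_K)$ is at most
$$\sqrt\kappa\,\|F^Hx^\circ\|\le\kappa^{3/2}e^{-H/(2\kappa)}dT\le(dT)^{-12},$$
by the choice of $\gamma_H$.

Given the recorded state, the recorded outputs and the final state have the same law in both runs. These quantities determine the gains and whether the run is nominal. Coupling them one rollout at a time shows that the actual run stays nominal with probability at least $1-2(dT)^{-10}$.

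From a nominal start, all actions in the rollout have norm $\lesssim dT$ with high probability, which is below the safeguard's threshold. So, outside an event of probability $3(dT)^{-10}$, the run stays nominal and the safeguard is not used.

With the safeguard in place, $\mathbb E\|u_t-K_\star x_t\|^4\lesssim(dT)^8$. By Cauchy–Schwarz, the exceptional event contributes $\lesssim T(dT)^4(dT)^{-5}\le1$ to the sum in Lemma 6. Off that event, the runs with and without the safeguard agree.

*Cost of a rollout.* In the run without the safeguard, fix a rollout and condition on a nominal history at the start of its predecessor. For the first rollout, use $x_1=0$ instead. Each epoch begins with probes, so the gains and offsets of both rollouts are already determined.

Each state of the fixed rollout is then Gaussian, with covariance of norm $\lesssim1$. Its mean has norm $\lesssim\sqrt p$ if either rollout is a probe, and norm $\lesssim e^{-H/\kappa}dT\le1$ otherwise. Therefore $\mathbb E\|u_t-K_\star x_t\|^2\lesssim p$ in the first case and $\lesssim\rho_k^2$ in the second.

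*Summation.* Let $m\lesssim\ell$ be the number of epochs started. Lemma 6 gives
$$\mathrm{Reg}\lesssim pNH^2\ell+H\sum_{k\le m}n_k\rho_k^2.$$
The recursion for $\rho_k$ implies
$$n_{k+1}\rho_{k+1}^2\le\tfrac14n_k\rho_k^2+8c_2^2\,n_k\big(\zeta^2+ps\lambda_k^2\big).$$
The completed epochs satisfy $2H\sum_{k<m}n_k\le T$, and $n_k\lambda_k^2=\gamma_\lambda^2\ell^3(n_k+r)/N$. Absorbing $\gamma_\lambda$ and $\gamma_N$ into the constants, we obtain
$$\mathrm{Reg}\lesssim pN\ell^3+\zeta^2T+\frac{ps\,\ell^3(T+\ell^2r)}N.$$
Since $N\ge\ell^3\sqrt{s(T+r)}$, the last term is at most $p\ell^2\sqrt{s(T+r)}$. Substituting the value of $N$ proves the theorem. ∎
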